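\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf The Cost of Eigenvalue-Preserving Observability Blocking:\\ A Square-Root Law for Undirected Networks and\\ an Exponential Barrier on Asymmetric Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The peak control effort that static state feedback needs in order to make an $n$-node synchronization network unobservable, without changing its eigenvalues, is studied. First, a design is given for every undirected network whose $q$ actuation nodes are separated from the measurements by $\kappa<q$ nodes. It selects the mode to hide, alters at most two eigenvectors, and has effort at most $8\|L\|(\kappa/q)\sqrt{n/(q-\kappa)}$, where $L$ is the Laplacian. Next, this order is shown to be worst-case optimal among designs that alter a bounded number of eigenvectors (under a divisibility condition on $n,q,\kappa$), and among all eigenvalue-preserving designs when $q$ is fixed. Finally, on a path with unequal weights in its two directions and actuators at its less influential end, the effort is shown to be exponential in $n$ unless a fixed fraction of the nodes is actuated, even though $\kappa=1$. This barrier persists when the nonzero eigenvalues may move by any fixed fraction below one half of their spacing, measured in angle. At one half, constant effort suffices.
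\end{abstract}

\section{Introduction}

A network operator can use feedback to keep an observer at remote nodes from reconstructing the state. Al Maruf and Roy \cite{AR} showed that very few actuators are needed for this purpose. In a controllable synchronization network whose actuation and measurement nodes are separated by $\kappa$ nodes, $\kappa+2$ actuators can hide a mode while every eigenvalue stays in place. When the eigenvalues are real and distinct, $\kappa+1$ actuators are enough and at most two eigenvectors change. The approach has since been carried over to integrator networks \cite{TA}, power networks \cite{AA}, and output-feedback and observer-based implementations \cite{MA}.

These actuator counts do not depend on the size of the network. It is therefore natural to ask whether the input signals can also be kept independent of its size, perhaps through a better choice of the hidden mode or by allowing the eigenvalues to move a little. We are not aware of earlier upper or lower bounds on how the gains or inputs of such controllers scale.

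Specifically, we consider a network with $n$ nodes, Laplacian $L$ and $q$ actuation nodes under static state feedback. We measure a controller by its gain and by its \emph{effort}, the largest input produced by a unit initial state. The study makes three contributions.

\begin{itemize}
\item For every undirected network with $q>\kappa$, some mode can be hidden with effort at most $8\|L\|(\kappa/q)\sqrt{n/(q-\kappa)}$, keeping all eigenvalues and all but two eigenvectors (Theorem 1). Neither controllability nor distinct eigenvalues is assumed. Under a divisibility condition, an example matches this bound in all three parameters for designs that alter a bounded number of eigenvectors (Theorem 2).

\item For fixed $q$, no eigenvalue-preserving design has effort of order less than $\sqrt n$ on an undirected path actuated at one end. If the nonzero eigenvalues may move by a fraction $\tau$ of their angular spacing, the least gain on this path has order $n^{(1-4\tau)/(2q-2)}$ for $\tau<1/4$, and it is bounded for $\tau>1/4$ (Theorem 3).

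\item On an asymmetric path actuated at its less influential end, for every fixed $\tau<1/2$, the effort is exponential in $n$ unless a fixed fraction of the nodes is actuated. For $\tau=1/2$, two actuators and effort below $5$ suffice (Theorem 4).
\end{itemize}

The lower bounds hold whichever mode is hidden. In particular, the cutset theorem of \cite{AR} can be supplemented with a polynomial bound on the effort for undirected networks, but not for directed ones.

The closest quantitative work known to us concerns the observability radius \cite{BFGP}, the smallest edge perturbation that destroys observability. There the remaining eigenvalues are free. The privacy-preserving feedback of \cite{LHHD} retains the consensus value but not the spectrum, and minimum-gain pole placement \cite{KP} fixes the spectrum but does not seek unobservability. Trade-offs between energy and actuator count are known for state transfer \cite{PZB}, and exponential amplification is known in asymmetric vehicle strings \cite{TVS}. Our bounds have a different cause, since blocking on our paths is cheap once the eigenvalues may move far enough.

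Section II states the problem and Section III collects background. Section IV contains the design and the lower bounds. Section V gives two examples, and Section VI concludes.

\section{Problem Formulation}

We use the model of \cite{AR}. Let $L$ be the Laplacian of a strongly connected digraph with $n$ nodes and positive weights, so that $L$ has nonpositive off-diagonal entries and zero row sums. The network is \emph{undirected} if $L=L^T$. The dynamics are
\begin{equation}
\dot x=-Lx+Bu,\qquad y=Cx,\qquad u=-Fx,
\end{equation}
where the columns of $B$ are the indicator vectors of $q$ distinct actuation nodes, the rows of $C$ are those of the measurement nodes, and $F\in\mathbb R^{q\times n}$. A node may be both actuated and measured. We write $M=L+BF$.

A \emph{separating cutset} is a set $\V_{cut}$ whose complement splits into sets $\V_1$ and $\V_2$ with no edges between them, no measurement node in $\V_1$, and no actuation node in $\V_2$. Its size is denoted by $\kappa\ge1$. The measurement nodes always form such a cutset.

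The controller is \emph{blocking} if $(C,M)$ is unobservable, that is, if $Mv=\lambda v$ and $Cv=0$ for some $v\ne0$. We then call $\lambda$ and $v$ \emph{hidden}. It is \emph{eigenvalue-preserving} if $M$ and $L$ have the same characteristic polynomial. It is \emph{$k$-surgical} if $F$ annihilates all but at most $k$ vectors of an eigenbasis of $L$, so that all but $k$ eigenpairs are retained. Algorithms 1 and 2 of \cite{AR} are $2$-surgical and $6$-surgical, respectively.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The \emph{gain} is $\|F\|$, and the \emph{effort} is
\begin{equation}
E(F)=\sup_{t\ge0}\ \max_{\|x(0)\|=1}\|u(t)\|=\sup_{t\ge0}\|Fe^{-Mt}\|\ \ge\ \|F\|.
\end{equation}
Our aim is to determine how small these quantities can be for a blocking controller that preserves the eigenvalues exactly or approximately.

\section{Preliminaries}

Following the usual description of assignable eigenvectors \cite{Moore}, define for real $\lambda$
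\[
\mathcal K(\lambda)=\{v\in\mathbb R^n:\ Cv=0,\ (\lambda I-L)v\in\operatorname{Im}B\}.
\]
The cutset idea of \cite{AR} gives
\begin{equation}\label{dim}
\dim\mathcal K(\lambda)\ge q-\kappa .
\end{equation}
Indeed, if $v$ is supported on $\V_1$, then $Cv=0$ and $(\lambda I-L)v$ is supported on $\V_1\cup\V_{cut}$. Making the latter vector vanish at the unactuated nodes imposes $|\V_1|+\kappa-q$ linear conditions on $|\V_1|$ unknowns.

For $r\ge1$ and $2\le q<n$, the \emph{path model} $\mathcal P_n(r)$ has the tridiagonal Laplacian with $L_{i,i+1}=-r$ and $L_{i+1,i}=-1/r$. Nodes $1,\dots,q$ are actuated and node $n$ is measured. This model is controllable and observable, it has $\kappa=1$, and $\|L\|\le\Lambda:=2(r+1/r)$.

For $k<n$, let $D_k$ be the trailing $k\times k$ block of $L$ and let $W_k(s)=\det(D_k-sI)$, with $W_0=1$. Put $\sigma(\theta)=r+1/r-2\cos\theta$. The three-term recurrence for tridiagonal determinants and Cramer's rule give
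\begin{gather}
\sin\theta\;W_k(\sigma(\theta))=\sin((k+1)\theta)-r\sin(k\theta),\qquad W_k(0)=r^{-k},\label{W}\\
\det(L-\sigma(\theta)I)=-\sigma(\theta)\frac{\sin n\theta}{\sin\theta},\label{char}\\
e_l^T(D_k-sI)^{-1}e_1=r^{1-l}\,W_{k-l}(s)/W_k(s).\label{cramer}
\end{gather}
Thus the eigenvalues of $L$ are $\lambda_0=0$ and $\lambda_j=\sigma(\theta_j)$ for $1\le j<n$, where $\theta_j=j\pi/n$. A controller for $\mathcal P_n(r)$ has \emph{tolerance} $\tau\in[0,1/2]$ if the eigenvalues of $M$ are
\[
\tilde\lambda_0=0,\qquad \tilde\lambda_j=\sigma(\tilde\theta_j),\quad \tilde\theta_j\in\mathbb R,\quad |\tilde\theta_j-\theta_j|\le\tau\pi/n\quad(1\le j<n).
\]
Tolerance $0$ is eigenvalue preservation. For $\tau<1/2$, admitting complex $\tilde\theta_j$ would change nothing: the permitted regions are disjoint and symmetric about the real axis, and $M$ is real.

One construction uses classical estimates for Jacobi polynomials. We state the case that we need of \cite[Theorems 6.3.2 and 7.32.2]{Szego}, after normalizing the leading coefficient. The endpoint cases $\tau=0$ and $\tau=1/2$ are Chebyshev polynomials.

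\head{Proposition 1} \emph{Fix $\tau\in[0,1/2]$. Let $\cos\vartheta_j$, with $0<\vartheta_1<\dots<\vartheta_{n-1}<\pi$, be the zeros of the Jacobi polynomial $P_{n-1}^{(1/2-2\tau,\,1/2)}$, and let $J(\theta)=\prod_j(2\cos\theta-2\cos\vartheta_j)$. Then}
\[
\frac{(j-\tau)\pi}{n-\tau}\le\vartheta_j\le\frac{j\pi}{n-\tau},\qquad
|J(\theta)|\le K_\tau\min\{n,\theta^{-1}\}^{1-2\tau}\min\{n,(\pi-\theta)^{-1}\}
\]
\emph{for $0<\theta<\pi$, where $K_\tau$ depends only on $\tau$. In particular, $|\vartheta_j-\theta_j|\le\tau\pi/n$.}

\section{Main Results}

The results are developed in four steps. Section IV.A gives the design for undirected networks, and Section IV.B shows that surgical designs cannot improve on it in the worst case. Sections IV.C and IV.D drop the surgical restriction and treat the undirected and asymmetric paths.

\subsection{A Low-Effort Design for Undirected Networks}

The design looks for two modes whose eigenvalues are close and which the actuators can drive independently. It then rotates these two modes. Confining feedback to a left invariant subspace is standard in partial pole assignment \cite{Saad}; the bound on the effort comes from the choice of the pair.

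\head{Algorithm 1}
\begin{enumerate}
\item If $(C,L)$ is unobservable, return $F=0$. Otherwise compute orthonormal eigenvectors $\phi_i$ of $L$, with eigenvalues $\lambda_i$, and set $b_i=B^T\phi_i$.
\item Partition $[0,\|L\|]$ into $\ell=\lfloor(q+\kappa)/(2\kappa)\rfloor$ intervals of equal length. Group the indices $i$ by the interval containing $\lambda_i$.
\item In each nonempty group $\I$, choose $p(\I)\in\I$ to maximize $\|b_i\|$. Let $P_\I$ be the orthogonal projector onto $B^T(\lambda_{p(\I)}I-L)\mathcal K(\lambda_{p(\I)})$.
\item Choose a group $\I$ and an index $j\in\I$ to maximize $\gamma=\|P_\I b_j\|$. Set $p=p(\I)$, $U=[\phi_p~\phi_j]$, $\Delta=\operatorname{diag}(\lambda_p,\lambda_j)$ and $B_0=U^TB$.
\item Find $v\in\mathcal K(\lambda_p)$ and a nonzero multiple $z$ of $P_\I b_j$ such that $(\lambda_pI-L)v=Bz$. Scale them so that $a=U^Tv$ is a unit vector, and let $\hat a\in\mathbb R^2$ be a unit vector orthogonal to $a$.
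\item Set $\hat z=B_0^{+}(\lambda_jI-\Delta)\hat a$, where $B_0^+$ is the pseudoinverse. Return $F=F_0U^T$ with $F_0=za^T+\hat z\hat a^T$.
\end{enumerate}

\head{Theorem 1} \emph{Assume that: 1) the network is undirected, and 2) it has a separating cutset of size $\kappa<q$. Then Algorithm 1 returns a blocking, eigenvalue-preserving, $2$-surgical controller with}
\begin{equation}\label{upper}
E(F)=\|F\|\le 8\,\|L\|\,\frac{\kappa}{q}\sqrt{\frac{n}{q-\kappa}} .
\end{equation}

\head{Proof} We may assume that $(C,L)$ is observable. The choice of $\ell$ gives $\ell\ge1$, $q-\ell\kappa\ge(q-\kappa)/2$, and $q<(2\ell+1)\kappa\le3\ell\kappa$.

First we bound $\gamma$. By observability, $v\mapsto B^T(\lambda I-L)v$ is injective on $\mathcal K(\lambda)$. Hence (\ref{dim}) shows that $I-P_\I$ has rank at most $\kappa$. Since $\sum_ib_ib_i^T=I_q$, each group satisfies
\[
\sum_{i\in\I}\|(I-P_\I)b_i\|^2\le\operatorname{tr}(I-P_\I)\le\kappa .
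\]
Summing over the groups gives
\begin{equation}\label{gamma}
n\gamma^2\ge\sum_\I\sum_{i\in\I}\|P_\I b_i\|^2\ge q-\ell\kappa\ge(q-\kappa)/2 .
\end{equation}

Next we check Steps 5 and 6. An unscaled pair $(v,z)$ exists by the definition of $P_\I$, and it satisfies
\begin{equation}\label{modal}
b_i^Tz=(\lambda_p-\lambda_i)\phi_i^Tv\quad\text{for all } i.
\end{equation}
Thus $b_p^Tz=0$, whereas $|b_j^Tz|=\gamma\|z\|>0$. It follows that $j\ne p$ and $\phi_j^Tv\ne0$, so the scaling is possible. Put $\delta=|\lambda_p-\lambda_j|\le3\kappa\|L\|/q$. After scaling, (\ref{modal}) gives $\|z\|\le\delta/\gamma$.

Because $z\perp b_p$, the distance from $b_j$ to the span of $b_p$ is at least $\gamma$. Hence $\det(B_0B_0^T)\ge\gamma^2\|b_p\|^2$. Step 3 gives $\operatorname{tr}(B_0B_0^T)\le2\|b_p\|^2$. The smaller eigenvalue of $B_0B_0^T$ is therefore at least $\gamma^2/2$. So $B_0B_0^+=I_2$ and $\|\hat z\|\le\sqrt2\,\delta/\gamma$. We obtain $\|F\|\le\sqrt3\,\delta/\gamma$, and (\ref{gamma}) yields the bound in (\ref{upper}) because $3\sqrt6<8$.

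Finally, $Fv=z$, so $Mv=\lambda_pv$ and $F$ is blocking. Also $F\phi_i=0$ for $i\ne p,j$. We have $U^TM=M_0U^T$, where (\ref{modal}) and Step 6 give
\[
M_0=\Delta+B_0F_0=\lambda_p\,aa^T+\lambda_j\,\hat a\hat a^T .
\]
In the basis $\{\phi_i\}$, the matrix $M$ is thus block triangular, with diagonal blocks $M_0$ and $\operatorname{diag}(\lambda_i)_{i\ne p,j}$. All eigenvalues are preserved. Moreover $Fe^{-Mt}=F_0e^{-M_0t}U^T$ and $M_0$ is symmetric positive semidefinite, so $E(F)=\|F\|$. \done

\emph{Remark:} For $q\ge2\kappa$, the bound is at most $12\|L\|\kappa\sqrt n/q^{3/2}$. The effort is thus at most $12\|L\|$ once also $q\ge\kappa^{2/3}n^{1/3}$. Unlike in \cite{AR}, the hidden mode is chosen by the algorithm and not by the designer.

\subsection{A Matching Lower Bound for Surgical Designs}

The example joins many copies of a small network that is far from being unobservable at one of its nodes. Fix $h\ge2$. For $k\le h$, let $\Pi_k\in\mathbb R^{h\times h}$ be the Laplacian of the complete graph on nodes $1,\dots,k$ with weights $1/k$. Define the Laplacian
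\[
Q=\Pi_h+\frac1h\sum_{k=2}^h\Pi_k ,
\]
and call node $1$ its \emph{root}.

\head{Lemma 1} \emph{We have $\|Q\|\le2$. If $y\in\mathbb C^h$ vanishes at the root, then $\|(Q-\lambda I)y\|\ge\|y\|/(10h)$ for every $\lambda\in\mathbb C$.}

\head{Proof} Consider the orthonormal basis
\[
\psi_1=\frac{e_1+\dots+e_h}{\sqrt h},\qquad \psi_l=\frac{e_1+\dots+e_{l-1}-(l-1)e_l}{\sqrt{l(l-1)}}\quad(2\le l\le h).
\]
The matrix $\Pi_k$ is the orthogonal projector onto the span of $\psi_2,\dots,\psi_k$. Hence $Q\psi_l=\nu_l\psi_l$, with $\nu_1=0$ and $\nu_l=1+(h-l+1)/h\in(1,2)$ for $l\ge2$.

Write $y=\sum_l\beta_l\psi_l$ and $\zeta=\|(Q-\lambda I)y\|$, and let $\nu_p$ be an eigenvalue nearest to $\lambda$. Then $|\nu_l-\lambda|\ge|\nu_l-\nu_p|/2\ge|l-p|/(2h)$, so
\begin{equation}\label{beta}
\sum_{l\ne p}(l-p)^2|\beta_l|^2\le4h^2\zeta^2 .
\end{equation}
The root condition reads $\beta_p\psi_p(1)=-\sum_{l\ne p}\beta_l\psi_l(1)$. Suppose that $p\ge2$. We have $\psi_p(1)\ge1/p$ and $\psi_l(1)\le\sqrt2/l$. The Cauchy--Schwarz inequality gives
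\[
|\beta_p|^2\le8h^2\zeta^2\sum_{l\ne p}\frac{p^2}{l^2(l-p)^2}\le8h^2\zeta^2\sum_{l\ne p}\Big(\frac1l+\frac1{|l-p|}\Big)^2\le8\pi^2h^2\zeta^2 .
\]
If $p=1$, then $|\nu_l-\lambda|\ge1/2$ for $l\ge2$, and so $|\beta_1|^2\le h\sum_{l\ge2}|\beta_l|^2\le4h\zeta^2$. In both cases (\ref{beta}) gives $\|y\|^2\le(4+8\pi^2)h^2\zeta^2\le100h^2\zeta^2$. \done

\head{Theorem 2} \emph{Assume that: 1) $1\le\kappa<q\le n$, and 2) $h=\max\{2,q/\kappa\}$ is an integer that divides $n$. Then there is a controllable undirected network with $n$ nodes, distinct eigenvalues, $q$ actuation nodes and a smallest separating cutset of size $\kappa$, in which every blocking $k$-surgical controller ($k\ge1$) satisfies}
\[
E(F)\ge\|F\|\ge\frac{\|L\|}{240\sqrt k}\;\frac{\kappa}{q}\sqrt{\frac{n}{q-\kappa}} .
\]

\head{Proof} Take $N=n/h$ copies of $Q$ and join their roots by an undirected path with unit weights and Laplacian $L_N$. This is a rooted product \cite{GM}, with
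\[
L=I_N\otimes Q+L_N\otimes e_1e_1^T,\qquad \|L\|\le6 .
\]
Put $N_0=\min\{\kappa,q-\kappa\}$, so that $N_0(h-1)=q-\kappa$. Let $\V_1$ consist of the non-root nodes of the first $N_0$ copies. Let $\V_{cut}$ consist of the roots of these copies and any $\kappa-N_0$ nodes of the other copies. Actuate the $q$ nodes of $\V_1\cup\V_{cut}$ and measure every node outside $\V_1$. The nodes of $\V_{cut}$ are both actuated and measured, so they belong to every separating cutset.

The matrix $L_N$ has distinct eigenvalues $\mu_j$, $0\le j<N$, with unit eigenvectors $\xi_j(i)\propto\cos((i-\frac12)j\pi/N)$. These satisfy $\xi_j(i)^2\le2/N$ and $\xi_j(1)\ne0$. The vectors $\xi_j\otimes\psi$, where $\psi$ runs through an orthonormal eigenbasis of $Q+\mu_je_1e_1^T$, form an orthonormal eigenbasis of $L$.

By Lemma 1, no eigenvector of $Q+\mu_je_1e_1^T$ vanishes at the root. Hence each of these matrices has simple eigenvalues. Two of them cannot share an eigenvalue, since the corresponding eigenvectors would satisfy $(\mu_j-\mu_{j'})\psi(1)\psi'(1)=0$. So $L$ has distinct eigenvalues, and it is controllable from the first root.

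A hidden eigenvector $v$ is supported on $\V_1$, so $Lv=(I_N\otimes Q)v$. Lemma 1 gives
\[
\|Fv\|=\|(L-\lambda I)v\|\ge\|v\|/(10h).
\]
Each unit eigenvector of $L$ has squared norm at most $2N_0/N$ on $\V_1$. Since $F$ annihilates all but $k$ of them,
\[
\|Fv\|\le\|F\|\sqrt{2kN_0/N}\,\|v\| .
\]
Combine these inequalities, using $N_0/N=N_0h/n\le2(q-\kappa)/n$, $h\le2q/\kappa$ and $\|L\|\le6$. \done

\subsection{Unrestricted Designs on the Undirected Path}

We now allow all eigenvectors to change. The next lemma shows how a small effort, or a small gain, constrains the closed-loop characteristic polynomial. To cover both measures, put
\[
X(F)=\min\big\{1+E(F),\ (1+\|F\|)^{q-1}\big\}.
\]
From here on, $K$ denotes a constant that may increase from line to line and does not depend on $n$, $q$ or $F$.

\head{Lemma 2} \emph{Consider $\mathcal P_n(r)$ with $r\ge1$. Suppose that $F$ has tolerance $\tau\le1/2$ and hides $\tilde\lambda_p$. Then}
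\begin{equation}\label{expand}
R(s):=\prod_{j\ne p}(\tilde\lambda_j-s)=\sum_{l=0}^{n-q}r^{-l}a_l(s)\,W_{n-q-l}(s),
\end{equation}
\emph{where $a=(a_0,\dots,a_{n-q})$ is a vector of polynomials of degree at most $q-1$, and $\|a(s)\|\le K^qX(F)$ for $|s|\le\Lambda$. Here $K$ depends only on $r$.}

\head{Proof} With $D=D_{n-q}$, write
\[
M=\begin{bmatrix}A&H\\-r^{-1}e_1e_q^T&D\end{bmatrix},\quad \alpha(s)=\det(A-sI),\quad \eta(s)=e_q^T\operatorname{adj}(A-sI),\quad \rho(s)=\eta(s)H .
\]
The Schur complement of $D-sI$ is a rank-one perturbation of $A-sI$. Hence
\begin{equation}\label{schur}
\delta(s):=\frac{\det(M-sI)}{W_{n-q}(s)}=\alpha(s)+r^{-1}\rho(s)(D-sI)^{-1}e_1 .
\end{equation}
Direct multiplication also gives
\begin{equation}\label{row}
\big[\eta(s)\quad -\rho(s)(D-sI)^{-1}\big](M-sI)=\delta(s)\,e_q^T .
\end{equation}

A hidden eigenvector has $v_n=0$. The unactuated rows $n,n-1,\dots,q+1$ then force $v_{n-1}=\dots=v_q=0$. So the first $q-1$ columns of $A-\tilde\lambda_pI$ are dependent, and $\alpha$, $\eta$ and $\rho$ all vanish at $\tilde\lambda_p$. Define $a(s)=[\alpha(s)~~\rho(s)]/(\tilde\lambda_p-s)$, a polynomial vector of degree at most $q-1$. Substituting (\ref{cramer}) in (\ref{schur}) proves (\ref{expand}).

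To bound $a$ by the gain, let $\Gamma=\Lambda+\|F\|\ge\|M\|$. On the circle $|s|=2\Gamma$, both $|\alpha|$ and $\|\rho\|$ are at most $(3\Gamma)^q$, and $|\tilde\lambda_p-s|\ge\Gamma$. The maximum principle gives $\|a(s)\|\le K^q(1+\|F\|)^{q-1}$ for $|s|\le\Lambda$.

To bound $a$ by the effort, consider the circle $|s+3\Lambda|=\Lambda$. There $\operatorname{Re}s\le-2\Lambda$, and $(L-sI)^{-1}$ and $(D-sI)^{-1}$ have norm at most $1$. The identity
\[
(M-sI)^{-1}=(L-sI)^{-1}\Big(I-B\int_0^\infty e^{st}Fe^{-Mt}\,dt\Big)
\]
shows that $\|(M-sI)^{-1}\|\le1+E(F)$. Since $\sum_j|\tilde\lambda_j-\lambda_j|\le\pi$, we have $|\det(M-sI)/\det(L-sI)|\le e^\pi$. Also, $\det(L-sI)/W_{n-q}(s)$ is the determinant of a $q\times q$ Schur complement of norm at most $K$. Thus $|\delta(s)|\le K^q$.

Now (\ref{row}) gives $\|\rho(s)\|\le K^q(1+E(F))$ on this circle, and (\ref{schur}) gives such a bound for $\alpha$, hence also for $a$. The maximum norm of a polynomial of degree at most $q-1$ on a disc grows by at most $4^{q-1}$ when the radius is quadrupled. The disc $|s+3\Lambda|\le4\Lambda$ contains $|s|\le\Lambda$, which finishes the proof. \done

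\head{Theorem 3} \emph{Consider the undirected path $\mathcal P_n(1)$, and let $0\le\tau\le1/2$.}
\begin{enumerate}
\item \emph{Every blocking controller with tolerance $\tau$ satisfies $X(F)\ge K^{-q}n^{1/2-2\tau}$, where $K$ is an absolute constant.}
\item \emph{For fixed $q\ge2$ and $\tau$, the least gain of such a controller is $\Theta(n^{(1-4\tau)/(2q-2)})$ if $\tau<1/4$. It is $O(\sqrt{\log n})$ if $\tau=1/4$, and $O(1)$ if $\tau>1/4$.}
\end{enumerate}

\head{Proof} For $r=1$, formula (\ref{W}) becomes
\begin{equation}\label{cos}
W_k(\sigma(\theta))=\cos\big((k+\tfrac12)\theta\big)/\cos(\theta/2).
\end{equation}
Set $\tilde\theta_0=\theta_0=0$, and let $\tilde\lambda_p$ be hidden. Lemma 2 and the Cauchy--Schwarz inequality give $|R(\lambda_p)|\cos(\theta_p/2)\le K^qX(F)\sqrt n$. Differentiating (\ref{char}) shows that $\prod_{j\ne p}|\lambda_j-\lambda_p|$ equals $n$ for $p=0$ and $n/(2\cos^2(\theta_p/2))$ for $p\ge1$. Therefore
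\begin{equation}\label{Phi}
K^qX(F)\ge\tfrac12\sqrt n\,\Phi,\qquad \Phi=\prod_{j\ne p}\frac{d(\tilde\theta_j)}{d(\theta_j)},
\end{equation}
where
\[
d(\theta)=|\cos\theta-\cos\theta_p|=2\sin\frac{|\theta-\theta_p|}2\,\sin\frac{\theta+\theta_p}2 .
\]
On either side of $\theta_p$ in $[0,\pi]$, the function $d$ increases away from $\theta_p$. It is a product of two nonnegative concave factors there, and so it is log-concave. For $j=p\pm1$, concavity of the factors gives $d(\tilde\theta_j)\ge d(\theta_j)/4$. For $|j-p|\ge2$, log-concavity gives $d(\tilde\theta_j)\ge d(\theta_j)^{1-\tau}d(\theta_{j'})^\tau$, where $j'$ is the neighbor of $j$ closer to $p$. These estimates telescope. For $p\ge1$, with $\theta_n=\pi$, we get
\[
\Phi\ge\frac1{16}\left(\frac{d(\theta_{p-1})\,d(\theta_{p+1})}{d(0)\,d(\pi)}\right)^{\tau}\ge\frac{n^{-2\tau}}{16},
\]
because $d(0)d(\pi)=\sin^2\theta_p$ and $d(\theta_{p\pm1})\ge(\sin\theta_p)/n$. For $p=0$ we get $\Phi\ge\frac14(d(\theta_1)/d(\pi))^\tau\ge\frac14n^{-2\tau}$. With (\ref{Phi}), this proves part 1 and the lower bound in part 2.

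For the upper bounds, take the $\vartheta_j$ of Proposition 1 and expand
\[
\prod_{j=1}^{n-1}(\sigma(\vartheta_j)-s)=\sum_{k=0}^{n-1}f_kW_k(s),\qquad f_{n-1}=1 .
\]
Obtain $M$ from $L$ by setting the first column to zero and adding $f_{n-i}$ to entry $(2,i)$ for $2\le i\le n$. Only rows $1$ and $2$ change, and $e_1$ is hidden with eigenvalue $0$. By (\ref{cramer}), the trailing $(n-1)\times(n-1)$ block of $M-sI$ has determinant $\sum_kf_kW_k(s)$. So the controller has tolerance $\tau$, and its gain is $O(\|f\|)$.

By (\ref{cos}), the $W_k$ are orthonormal for the measure $\frac2\pi\cos^2(\theta/2)\,d\theta$ on $[0,\pi]$. Proposition 1 gives $|J(\theta)|\cos(\theta/2)=O(\min\{n,1/\theta\}^{1-2\tau})$. Hence $\max_k|f_k|=O(\log n)$ and
\[
\|f\|^2=O\Big(\int_0^\pi\min\{n,1/\theta\}^{2-4\tau}\,d\theta\Big).
\]
This is $O(n^{1-4\tau})$, $O(\log n)$ or $O(1)$ according as $\tau$ is below, equal to or above $1/4$.

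It remains to use the other actuators when $\tau<1/4$. Let $\gamma=n^{(1-4\tau)/(2q-2)}$, so that $\|f\|=O(\gamma^{q-1})$. Replace $M$ by $\Sigma^{-1}M\Sigma$, where $\Sigma$ is diagonal with $\Sigma_{11}=\gamma^{q-2}$, $\Sigma_{ii}=\gamma^{q-i}$ for $2\le i\le q$, and $\Sigma_{ii}=1$ for $i>q$. The spectrum, the hidden direction and the unactuated rows are unchanged. In row $2$, the entries in columns $q,\dots,n$ are divided by $\gamma^{q-2}$, and the others remain $O(\log n)$. Each other actuated row has at most three nonzero entries, all $O(\gamma)$. The new gain is $O(\gamma)$. \done

Theorem 1 and the case $\tau=0$ of Theorem 3 together give the following.

\head{Corollary 1} \emph{Fix $1\le\kappa<q$. Over undirected $n$-node networks with $q$ actuation nodes and a separating cutset of size at most $\kappa$, the worst case of the least value of $E(F)/\|L\|$ among blocking, eigenvalue-preserving controllers is $\Theta(\sqrt n)$.}

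\medskip
\emph{Remark:} The last step of the proof uses spare actuated nodes as a chain of amplifiers. For $\tau=0$ and fixed $q\ge3$, this lowers the order of the gain, while the effort remains at least of order $\sqrt n$. The value $1/4$ arises from the same square-integrability condition as in the Levinson--Kadec threshold for perturbed exponential bases \cite{Young}, although that theory is not used here.

\subsection{An Exponential Barrier on the Asymmetric Path}

For $r>1$, the factors $r^{-l}$ in (\ref{expand}) make $R(\sigma(\theta))\sin\theta$ nearly a high-pass signal in $\theta$, unless $X(F)$ is very large. Such signals must change sign often, by the Sturm--Hurwitz principle (see \cite{EN}). Hiding a mode deletes only one zero from $(0,\pi)$, so we need a local version of this principle. The factor $|y|^{2\tau-1}$ in the next lemma detects the missing zero.

\head{Lemma 3} \emph{Let $0\le\tau<1/2$ and $1\le p<n$, and let the real numbers $\tilde\theta_j$ satisfy $|\tilde\theta_j-\theta_j|\le\tau\pi/n$. Define}
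\[
S(\theta)=\sin\theta\prod_{1\le j<n,\ j\ne p}(2\cos\theta-2\cos\tilde\theta_j),\qquad g(\zeta)=\frac{S(\theta_p+\pi\zeta/n)}{S(\theta_p)} .
\]
\emph{Then, with $K$ depending only on $\tau$, all real $x$ and $y$ with $|y|\ge1$ satisfy}
\begin{equation}\label{growth}
|g(x)|\le K(1+|x|)^4,\qquad |g(\ii y)|\le Ke^{\pi|y|}|y|^{2\tau-1}.
\end{equation}

\head{Proof} The zeros of $g$ are real. They can be labeled $x_j$, with $|x_j-j|\le\tau$, by the set $\mathcal J=\{j\in\mathbb Z:\ j+p\not\equiv\pm p \pmod{2n}\}$. This set does not contain $0$. Up to a constant, $S$ is the product of $\sin((\theta-\vartheta)/2)$ over its zeros $\vartheta$ in one period. Euler's product for the sine therefore gives
\[
g(\zeta)=\lim_{N\to\infty}\prod_{j\in\mathcal J,\ |j|\le N}(1-\zeta/x_j).
\]
On the imaginary axis every factor has modulus at least $1$, and so
\[
|g(\ii y)|\le\prod_{j\ge1}\Big(1+\frac{y^2}{(j-\tau)^2}\Big)=\frac{\Gamma(1-\tau)^2}{|\Gamma(1-\tau+\ii y)|^2},
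\]
where $\Gamma$ is the gamma function. Stirling's formula gives the second bound.

For the first bound, let $\zeta=x+\ii$. Since the zeros are real, $|g(x)|\le|g(\zeta)|$. Let $g_0$ be the function $g$ in the case $\tilde\theta_j=\theta_j$ for all $j$. Then
\[
g_0(\zeta)=\frac2n\sum_{k=1}^{n-1}\sin(k\theta_p)\sin(k\theta_p+\pi k\zeta/n),
\]
because, by discrete orthogonality, this sine polynomial has the required zeros and equals $1$ at the origin. Hence $|g_0(\zeta)|\le2e^\pi$. Using $|x_j|\ge|j|/2$ and $|x_j-j|\le1/2$, we find
\[
\Big|\frac{g(\zeta)}{g_0(\zeta)}\Big|=\prod_{j\in\mathcal J}\Big|1+\frac{\zeta(x_j-j)}{x_j(j-\zeta)}\Big|\le\exp\sum_{j\ne0}\frac{|\zeta|}{|j|\,|j-\zeta|}.
\]
The summand is at most $1/|j|+1/|j-\zeta|$ for $|j|\le2|\zeta|$, and at most $2|\zeta|/j^2$ otherwise. So the sum is at most $4\log|\zeta|+K$. \done

\head{Theorem 4} \emph{Consider the asymmetric path $\mathcal P_n(r)$ with $r>1$.}
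\begin{enumerate}
\item \emph{For each $\tau\in[0,1/2)$ there are $c,K>0$, depending only on $r$ and $\tau$, such that every blocking controller with tolerance $\tau$ satisfies}
\[
1+E(F)\ge K^{-q}e^{cn}\qquad\text{and}\qquad(1+\|F\|)^{q-1}\ge K^{-q}e^{cn}.
\]
\item \emph{There is a blocking controller with tolerance $1/2$ and $E(F)<5$ that uses only nodes $1$ and $2$.}
\end{enumerate}

\head{Proof} For part 1, write $X=X(F)$ and let $\tilde\lambda_p$ be hidden. Since $X\ge1$, it suffices to treat large $n$. There are two cases.

\emph{Case 1: $p=0$.} By (\ref{W}) and Lemma 2, $|R(0)|\le K^qX\sqrt n\,r^{-n}$. On the other hand, (\ref{char}) gives $\prod_{j\ge1}\lambda_j=(r^n-r^{-n})/(r-r^{-1})\ge r^{n-1}$. For $j\ge1$, both $\lambda_j$ and $\tilde\lambda_j$ are at least $r+1/r-2>0$, and $\sum_j|\tilde\lambda_j-\lambda_j|\le\pi$. Hence $R(0)\ge r^n/K$, and the claim follows.

\emph{Case 2: $p\ge1$.} Consider the trigonometric polynomial
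\[
T(\theta)=R(\sigma(\theta))\sin\theta=-\sigma(\theta)S(\theta)=\sum_{|k|\le n}T_ke^{\ii k\theta},\qquad|T_n|=\tfrac12 .
\]
By (\ref{W}) and Lemma 2, the $l$th term of (\ref{expand}) contributes to $T$ a function bounded by $K^qXr^{-l}$, whose frequencies satisfy $|k|\ge n-2q+1-l$. Summing a geometric series gives $|T_k|\le K^qXr^{|k|-n}$.

Rescale around the missing zero by setting
\[
G(\zeta)=\frac{T(\theta_p+\pi\zeta/n)}{T(\theta_p)}=\sum_{|k|\le n}G_ke^{\ii\omega_k\zeta},\qquad\omega_k=\frac{\pi k}n .
\]
The ratio $\sigma(\theta_p+\pi\zeta/n)/\sigma(\theta_p)$ is bounded by $K$ for $|\operatorname{Im}\zeta|\le n$. So $G$ satisfies (\ref{growth}) for real $x$ and $1\le|y|\le n$. In particular, $1/(2|T(\theta_p)|)=|G_n|\le\max_{|x|\le n}|G(x)|\le Kn^4$. Therefore
\begin{equation}\label{coef}
|G_k|\le K^qXn^4r^{|k|-n}.
\end{equation}
We will show that the coefficients $G_k$ with $\omega_k$ away from $\pm\pi$ have total modulus at least $1/4$.

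For $1\le y\le n/5$, define
\[
\mu(\omega)=\Big(1-\frac{\cosh\omega y}{\cosh\pi y}\Big)^5 .
\]
On expansion, $\mu(\omega)-1=\sum_{|l|\le5}\beta_le^{-l\omega y}$ with $|\beta_l|\le Ke^{-\pi y\max\{|l|,1\}}$. Also $\sum_kG_ke^{-l\omega_ky}=G(\ii ly)$ and $G(0)=1$. The second bound in (\ref{growth}) gives
\begin{equation}\label{test}
\Big|\sum_kG_k\mu(\omega_k)-1\Big|\le Ky^{2\tau-1}.
\end{equation}
Because $\tau<1/2$, we can fix $y=y(r,\tau)$ so that the right side is at most $1/2$. Assume from now on that $n\ge5y$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\epsilon<1$, put
\[
\mu_\epsilon(\omega)=\mu(\omega)\Big[\chi\Big(\frac{\omega-\pi}\epsilon\Big)+\chi\Big(\frac{\omega+\pi}\epsilon\Big)\Big].
\]
Since $\mu$ has zeros of order five at $\pm\pi$, the functions $\xi\mapsto\epsilon^{-5}\mu(\pm\pi+\epsilon\xi)\chi(\xi)$ and their first six derivatives are bounded uniformly in $\epsilon$. Fourier inversion and six integrations by parts give
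\[
\mu_\epsilon(\omega)=\int_{\mathbb R}\varphi(x)e^{\ii\omega x}dx,\qquad|\varphi(x)|\le K\epsilon^6(1+\epsilon|x|)^{-6}.
\]
By the first bound in (\ref{growth}),
\begin{equation}\label{edge}
\Big|\sum_kG_k\mu_\epsilon(\omega_k)\Big|=\Big|\int_{\mathbb R}\varphi(x)G(x)\,dx\Big|\le K\epsilon^6\int_{\mathbb R}\frac{(1+|x|)^4}{(1+\epsilon|x|)^6}\,dx\le K\epsilon .
\end{equation}
Fix $\epsilon=\epsilon(r,\tau)$ so that this is at most $1/4$. On $[-\pi,\pi]$, the function $\mu-\mu_\epsilon$ takes values in $[0,1]$ and vanishes for $|\omega|\ge\pi-\epsilon$. Hence (\ref{test}), (\ref{edge}) and (\ref{coef}) give
\[
\frac14\le\sum_{|k|\le(1-\epsilon/\pi)n}|G_k|\le K^qXn^4r^{-\epsilon n/\pi}.
\]
This proves part 1.

For part 2, let $p=\lceil n/2\rceil$ and apply
\[
u_1=(\lambda_p-r)(x_2-x_1),\qquad u_2=r^{-1}(x_2-x_1).
\]
Then $\dot x_1=\lambda_p(x_2-x_1)$, while nodes $2,\dots,n$ evolve as an uncontrolled path of the same type on $n-1$ nodes. So $e_1$ is hidden with eigenvalue $\lambda_p$. The other eigenvalues are $0$ and $\sigma(\tilde\theta_j)$, where $\tilde\theta_j=j\pi/(n-1)$ for $1\le j<p$ and $\tilde\theta_j=(j-1)\pi/(n-1)$ for $p<j<n$. In units of $\pi/n$, the displacements are $j/(n-1)$ and $(n-j)/(n-1)$ respectively, and these are at most $1/2$.

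The matrix $M$ is again a Laplacian, so $|x_i(t)|\le\|x(0)\|$ for all $i$ and $t\ge0$. Since $\pi/2\le\theta_p\le2\pi/3$, we have $|\lambda_p-r|\le2$. Thus $E(F)\le2\sqrt5<5$. \done

\emph{Remark:} On this family, with fixed $\tau<1/2$, subexponential effort requires $q=\Omega(n)$, and polynomial gain requires $q=\Omega(n/\log n)$. The lower bounds also apply to the observer-based design of \cite{MA} when it starts with zero estimation error, since it then reproduces the state-feedback trajectories.

\section{Numerical Examples}

Both examples use $\mathcal P_n(r)$ with $q=2$, to which Theorem 1 of \cite{AR} applies, and both can be evaluated in closed form. The vector $w$ with $w_i=r^iW_{n-i}(\lambda_p)$ is a left eigenvector of $L$ for $\lambda_p$. Put $z=[\lambda_p-r~~~1/r]^T$. Then $Bz=(\lambda_pI-L)e_1$ and $w^TBz=0$, so $F=zw^T/w_1$ hides $\lambda_p$ and preserves the eigenvalues.

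Every eigenvalue-preserving controller that hides $\lambda_p$ has the same second row $w^T/(rw_1)$. Indeed, the hidden vector must be a multiple of $e_1$, which fixes the first column of $M$. By (\ref{cramer}) and the linear independence of the $W_k$, the characteristic polynomial then fixes the rest of row $2$.

\head{Example 1} Let $r=1$ and $n=5000$. Every mode has $\|w\|/|w_1|\ge\sqrt{n/2}$, so every eigenvalue-preserving blocking controller has effort at least $50$. For $\lambda_p=2$, the controller above has all entries equal to $\pm1$ and has effort $100$.

\head{Example 2} Let $r=2$ and $n=50$, so that the edge weights are $2$ and $1/2$. By (\ref{W}), $|W_{n-1}(\lambda_p)|\le r$ for every $p$, and hence $|w_n/w_1|\ge r^{n-2}$. Every eigenvalue-preserving blocking controller therefore has an entry of modulus at least $2^{47}>10^{14}$. With tolerance $1/2$, Theorem 4 gives an effort below $5$.

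\section{Conclusions and Future Work}

With a fixed number of actuators exceeding the cutset size, hiding a mode while preserving the spectrum takes effort of order $\sqrt n\,\|L\|$ in the worst undirected network, and altering two eigenvectors attains this order. On an asymmetric path, the effort is exponential for every fixed tolerance below half an eigenvalue spacing.

Three questions are not settled here: 1) the worst-case effort of non-surgical designs in undirected networks when $q$ grows with $n$; 2) whether the gain $O(n^{1/(2q-2)})$ attained on the path is attainable in every undirected network with bounded $\|L\|$ and fixed $q>\kappa$, $q\ge3$; and 3) the least effort, as opposed to gain, on the undirected path for $0<\tau<1/2$.

\end{document}
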